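\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\PX}{\mathcal P(\mathbb X)}
\newcommand{\W}{\mathcal W}
\newcommand{\WW}{\mathbb W}
\newcommand{\D}{\mathfrak D}
\newcommand{\p}{\mathfrak p}
\newcommand{\q}{\mathfrak q}
\newcommand{\e}{\mathfrak e}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\ud}{\mathrm d}
\newcommand{\ind}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}
\title{\bf\Large Rigidity of Wasserstein-continuous posteriors in non-dominated Bayesian nonparametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A non-dominated Bayesian nonparametric model has no likelihood. Its posterior contraction has therefore been studied under the hypothesis that the posterior is a Lipschitz function of the data in the $p$-Wasserstein distance. In this paper, we ask which priors satisfy this hypothesis. For observations in a convex body of $\mathbb R^d$, and under a regularity condition on the law of untied samples, the answer changes at $p=d/(d-1)$. From this exponent on, and in particular for $p=2$ and $d\ge2$, a non-dominated prior with a Lipschitz posterior is a Dirichlet process whose base measure may be restricted to a random set. If two untied observations have a $C^1$ density, it is exactly a Dirichlet process. No discreteness or independence is assumed, and the Lipschitz constants may grow arbitrarily with the sample size. Hence the hypothesis by itself implies, at every true distribution, a Bernstein--von Mises theorem and contraction at the minimax rate, up to a logarithm when $d=2p$. Below the threshold, priors with Lipschitz constants $1+o(1)$ are dense among all priors. Even there, if untied samples have positive continuous densities, continuity of the posterior after two observations forces a weighted P\'olya urn. This singles out the Dirichlet, extended Gamma and Beta-Stacy processes within the three classical families of discrete priors.
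\end{abstract}

\section{Introduction}

The general theory of posterior consistency and of posterior contraction rates (PCRs) is built on likelihood ratios (Schwartz, 1965; Ghosal et al., 2000). It does not apply when a discrete random probability measure with random atoms is used directly as the law of the observations, because the model is then not dominated. Such priors have mostly been studied one family at a time, and many are inconsistent (Diaconis and Freedman, 1986; Kim and Lee, 2001; James, 2008; De Blasi et al., 2013; Linero, 2026). Camerlenghi et al.\ (2022) proposed a general approach, based on Lipschitz dependence of the posterior on the empirical measure in the $p$-Wasserstein distance. They applied it, with $p=1$, to the Dirichlet and normalized extended Gamma processes. They asked for extensions to priors such as the Pitman--Yor process, and to neutral to the right priors with censored data. Passeggeri et al.\ (2026) have since obtained Wasserstein PCRs for posteriors with small fluctuations whose mean is a linear combination of a base measure and the empirical measure. These works leave open how large the class of non-dominated priors with a continuous posterior is.

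In this paper, we show that Lipschitz continuity characterizes the Dirichlet process. Let the observations lie in $\mathbb R^d$ and let $p\ge d/(d-1)$. Our main result states that, under a regularity condition on untied samples, every non-dominated prior with $p$-Wasserstein Lipschitz predictive distributions is a Dirichlet process, possibly on a random set. Optimal contraction and a Bernstein--von Mises theorem follow with no prior mass condition and no control of the Lipschitz constants. The threshold is sharp: below it, every smooth change of density of a Dirichlet process has a Lipschitz posterior, uniformly in the sample size. When untied samples have positive continuous densities, we also describe all priors whose posterior is merely continuous. Classical characterizations of the Dirichlet process postulate an algebraic structure, such as neutrality or tail-freeness (Doksum, 1974), a given form of the predictive distribution (Regazzini, 1978; Lo, 1991; Lee et al., 2013; Bacallado et al., 2017), or conjugacy within a family (James et al., 2006). Here that structure is derived from the response of the posterior to small perturbations of the data. One ingredient is known in analysis on the Wasserstein space: when points have zero capacity, atoms do not exchange mass (Dello Schiavo, 2022; Pinzi, 2025). Pinzi meets the same exponent $d/(d-1)$, for reference measures with independent weights and i.i.d.\ locations.

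The setting is fixed in Section 2. Section 3 contains the main theorem, its proof and its refinements. Section 4 treats species sampling priors, normalized completely random measures and neutral to the right priors, and Section 5 discusses the limits of the results. The remaining proofs are in the Appendix.

\section{Wasserstein continuity in Bayesian nonparametrics}

Let $\X\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\tilde\p$ be a random probability measure on $\X$ with law $\pi$, and let $X_1,X_2,\dots$ be i.i.d.\ from $\tilde\p$ given $\tilde\p$. We write $\mu_n$ for the law of $(X_1,\dots,X_n)$. For $x\in\X^n$, the posterior is $\pi_n(\cdot|x)$, its mean is the predictive distribution $\alpha_n(\cdot|x)$, and the empirical measure is $\e_n^{(x)}$. A kernel is called \emph{continuous} if it has a version that is weakly continuous on $\X^n$. We always use that version when it exists.

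For $1\le p<\infty$, let $\W_p$ be the Wasserstein distance on $\PX$, and let $\WW_p$ be the $p$-Wasserstein distance between laws on $(\PX,\W_p)$. The hypothesis of Camerlenghi et al.\ (2022) is that, for some finite constants $L_n$,
\begin{equation}\label{L}
\WW_p\big(\pi_n(\cdot|x);\pi_n(\cdot|y)\big)\le L_n\,\W_p\big(\e_n^{(x)};\e_n^{(y)}\big),\qquad x,y\in\X^n,\ n\ge1 .
\end{equation}
By convexity of $\W_p^p$, it implies $\W_p(\alpha_n(\cdot|x);\alpha_n(\cdot|y))\le L_n|x-y|$. If $\xi_1,\xi_2,\dots$ are i.i.d.\ from $\p_0$, Markov's inequality shows that
\[
\epsilon_n:=\E\big[\WW_p(\pi_n(\cdot|\xi_1,\dots,\xi_n);\delta_{\p_0})\big]
\]
is a PCR at $\p_0$. Throughout, we put
\[
q:=\frac p{p-1},\qquad \gamma:=\frac1p+\frac1d .
\]
Thus $\gamma\le1$ if and only if $q\le d$, that is, $d\ge2$ and $p\ge d/(d-1)$.

We write $\D_\beta$ for the law of the Dirichlet process with base measure $\beta$ of total mass $\theta$ (Ferguson, 1973). Its posterior is $\D_{\beta_x}$, where $\beta_x:=\beta+\sum_i\delta_{x_i}$. This is the law of
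\begin{equation}\label{DP}
(1-V)\sum_{i=1}^nW_i\delta_{x_i}+V\tilde\q ,
\end{equation}
where $V\sim\mathrm{Beta}(\theta,n)$, $W\sim\mathrm{Dirichlet}(1,\dots,1)$ and $\tilde\q\sim\D_\beta$ are independent. Using the same $(V,W,\tilde\q)$ for optimally matched $x$ and $y$ gives \eqref{L} with $L_n=1$, for every $p$.

\subsection{Regular priors}

Let $\X^k_{\ne}$ be the set of $k$-tuples of distinct points, and let $O_k$ be the open set of $k$-tuples of distinct interior points. For a partition $\tau$ of $\{1,\dots,n\}$, order its $k=|\tau|$ blocks by their least elements and call their sizes $n_1,\dots,n_k$. Let $\iota_\tau:\X^k\to\X^n$ place $u_j$ in all coordinates of the $j$-th block. The strata $S_\tau:=\iota_\tau(\X^k_{\ne})$ form a partition of $\X^n$.

\begin{definition}
A prior is \emph{regular} if
\begin{enumerate}
\item[i)] for every $n$, the restriction of $\mu_n$ to $\X^n_{\ne}$ has a Lebesgue density $h_n$ that is bounded away from zero on compact subsets of $O_n$;
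\item[ii)] $h_2$ is bounded.
\end{enumerate}
It is \emph{strongly regular} if, in addition, every $h_n$ has a positive continuous version on $\X^n$.
\end{definition}

These conditions concern only untied samples, and they require no uniformity in $n$. For instance, Pitman--Yor processes with a positive continuous base density are strongly regular; Section 4 gives further examples.

For a regular prior, all predictive distributions are continuous if and only if all posteriors are. The continuous versions are unique, so $\epsilon_n$ is then defined at every $\p_0$. A regular prior is non-dominated if and only if $\PP[X_1=X_2]>0$. These facts are proved in Lemmas \ref{feller} and \ref{L2}.

\section{Main results}

Our main theorem involves only the predictive distributions. Denote their moduli of continuity by
\[
\omega_n(t):=\sup_{|x-y|\le t}\W_p\big(\alpha_n(\cdot|x);\alpha_n(\cdot|y)\big).
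\]

\begin{theorem}\label{rigid}
Let $\pi$ be regular and non-dominated, and let $\gamma\le1$. Assume \eqref{L} with arbitrary finite constants $L_n$, or only that, for every $n$ and as $t\to0$,
\begin{equation}\label{mod}
\omega_n(t)=o(t^\gamma)\ \text{ if }\gamma<1,\qquad\omega_n(t)=O(t)\ \text{ if }\gamma=1 .
\end{equation}
Then there are a constant $\theta>0$, a measurable function $a:\X\to(0,\infty)$ and a random measurable set $\tilde A\subset\X$, with $\int_{\tilde A}a(x)\ud x=\theta$ a.s., such that
\begin{equation}\label{mix}
\pi=\E\big[\D_{a(x)\ind_{\tilde A}(x)\ud x}\big].
\end{equation}
If moreover $h_2$ is $C^1$ in the interior of $\X^2$, then $\pi$ is the Dirichlet process prior $\D_{a(x)\ud x}$.
\end{theorem}

In particular, let $d\ge2$ and $p=2$. Among regular non-dominated priors with $h_2\in C^1$, condition \eqref{L} holds if and only if the prior is a Dirichlet process. The following consequence is proved in Appendix B.1.

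\begin{corollary}\label{rates}
Let $\pi$ satisfy the assumptions of Theorem \ref{rigid} for some exponent. Then, for every $\p_0\in\PX$ and every $p\ge1$,
\begin{equation}\label{pcr}
\epsilon_n^p\le\frac1{n+\theta}\Big(\theta\,\mathrm{diam}(\X)^p+\sum_{k=1}^n\E\,\W_p^p(\e_k^{(\xi)};\p_0)\Big).
\end{equation}
Hence $\sup_{\p_0}\epsilon_n=O(n^{-1/\max\{d,2p\}})$, with an extra factor $(\log n)^{1/p}$ if $d=2p$. Moreover, the posterior law of the process $t\mapsto\sqrt n\,(\tilde\p-\e_n^{(\xi)})((-\infty,t])$ converges weakly in $\ell^\infty(\mathbb R^d)$, in probability, to the law of the $\p_0$-Brownian bridge.
\end{corollary}

No estimator has a uniform rate faster than $n^{-1/\max\{d,2p\}}$ (Singh and P\'oczos, 2018). Corollary 3.1 of Camerlenghi et al.\ (2022) needs polynomial growth of $L_n$ and a condition on the finite-dimensional laws of the prior, and it gives $n^{-1/(2d+2p)}$ for the Dirichlet process. The Bernstein--von Mises theorem for the Dirichlet process itself is classical (Lo, 1983). What is new in Corollary \ref{rates} is that its conclusions follow from a continuity property at each fixed sample size.

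\subsection{Proof of Theorem \ref{rigid}}

We first show that the predictive mass of an observed value cannot depend on where the observations lie. We then compare ties with near ties.

\medskip\noindent\emph{Step 1: the probabilities of ties are constant.}
We claim that, for every $n$ and every partition $\tau$ of $\{1,\dots,n\}$, there is a constant $C_\tau\ge0$ with
\begin{equation}\label{strata}
\mu_n|_{S_\tau}=C_\tau\,(\iota_\tau)_\#\big(h_{|\tau|}(u)\ud u\big).
\end{equation}
For partitions into singletons, and so for $n=1$, this is the definition of $h_n$. Assume \eqref{strata} for $n$, and take any other partition $\tau$ of $\{1,\dots,n+1\}$. By exchangeability, we may suppose that $\tau$ is obtained by adding $n+1$ to the $j$-th block of a partition $\sigma$ of $\{1,\dots,n\}$ with $k$ blocks. For $u\in\X^k$, let $\nu_u$ be the law of $Z-u_j$, where $Z\sim\alpha_n(\cdot|\iota_\sigma u)$, and put $w(u):=\nu_u(\{0\})$. On $S_\tau$, the distinct values have density $C_\sigma w\,h_k$. So we may assume $C_\sigma>0$, and we must show that $w$ is a.e.\ constant.

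Two estimates are available. First,
\[
\W_p(\nu_u;\nu_v)\le\omega(|u-v|),\qquad\omega(t):=t+\omega_n(\sqrt n\,t),
\]
and $\omega$ satisfies \eqref{mod}. Second, let $K\subset O_k$ be compact. The lower bound on $h_k$, exchangeability and the boundedness of $h_2$ give
\begin{equation}\label{thin}
\int_K\nu_u(B\setminus\{0\})\,\ud u\le C_K\,\PP[X_2-X_1\in B\setminus\{0\}]\le C_K'\,|B|
\end{equation}
for all Borel sets $B\subset\mathbb R^d$.

Suppose that $\gamma<1$. In an optimal coupling of $\nu_u$ and $\nu_v$, the mass that travels farther than $r$ is at most $\omega(|u-v|)^p/r^p$. Therefore
\[
w(u)\le w(v)+\nu_v(\{0<|z|\le r\})+\omega(|u-v|)^p/r^p,
\]
and the same holds with $u$ and $v$ exchanged. Apply \eqref{thin} on a compact neighborhood of $K$. For a unit vector $e$ and small $t>0$, we get
\[
\int_K|w(u+te)-w(u)|\,\ud u\le C\big(r^d+\omega(t)^p/r^p\big).
\]
Take $r^d=\eta t$. Since $\omega(t)^p=o(t^{1+p/d})$, the right-hand side is $C\eta t+o(t)$. As $\eta>0$ is arbitrary, the distributional gradient of $w$ vanishes on $O_k$.

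Suppose now that $\gamma=1$, so that $q=d\ge2$ and $1<p\le2$. Smoothing the usual logarithmic cutoffs gives $\phi_l\in C_c^\infty(\mathbb R^d;[0,1])$, equal to $1$ near $0$, with supports shrinking to $\{0\}$ and $\int|\nabla\phi_l|^d\ud z\to0$. Put $w_l(u):=\int\phi_l\,\ud\nu_u$. The first-order Taylor remainder of $\phi_l$ is at most $C_l|z-z'|^p$. H\"older's inequality under an optimal coupling then yields
\[
|w_l(v)-w_l(u)|\le\|\nabla\phi_l\|_{L^d(\nu_u)}\,\omega(|u-v|)+C_l\,\omega(|u-v|)^p .
\]
Thus $w_l$ is Lipschitz, and $|\nabla w_l(u)|\le C\|\nabla\phi_l\|_{L^d(\nu_u)}$ a.e., with $C$ independent of $l$. By \eqref{thin}, $\int_K|\nabla w_l|^d\ud u\to0$. Since $w_l\to w$ boundedly, the distributional gradient of $w$ again vanishes on $O_k$.

The set $O_k$ is an open convex set minus finitely many subspaces of codimension $d\ge2$. It is therefore connected, and it has full measure in $\X^k$. Hence $w$ is a.e.\ constant, and \eqref{strata} follows.

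\medskip\noindent\emph{Step 2: the distinct values form an exchangeable sequence.}
Put $\Pi(\tau):=\mu_n(S_\tau)$ and $g_k:=h_k/\int h_k$. After $k$ distinct observations, the next one is either new or a tie. By \eqref{strata}, the second case contributes a constant multiple of $h_k$ to the density of the first $k$ observations. So the first case does too, and $\int g_{k+1}(u,z)\ud z=g_k(u)$. By de Finetti's theorem, $g_k(u)\ud u=\E[G^{\otimes k}]$ for a random probability measure $G$. Therefore
\begin{equation}\label{ssm}
\mu_n=\sum_\tau\Pi(\tau)\,\E\big[(\iota_\tau)_\#G^{\otimes|\tau|}\big].
\end{equation}
Since $g_2$ is bounded, Lemma \ref{L2} gives $G(\ud x)=g(x)\ud x$ with $\E\int g^2<\infty$. Set
\[
\theta:=\frac{\PP[X_1\ne X_2]}{\PP[X_1=X_2]}\in(0,\infty),\qquad\bar a(x):=\frac{\E[g(x)^2]}{\E[g(x)]} .
\]
As $\E[g]=h_1$, the function $\bar a$ is positive and finite a.e.

\medskip\noindent\emph{Step 3: ties and near ties.}
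Let $\rho_\varepsilon$ be a standard mollifier, and extend $g$ by zero. We have $\rho_\varepsilon*g\to g$ in $L^2$ and $\int(\rho_\varepsilon*g)\,g\le\int g^2$. By uniform continuity and dominated convergence, every $\Theta\in C(\X^{k+1})$ satisfies
\begin{equation}\label{moll}
\lim_{\varepsilon\to0}\E\int\rho_\varepsilon(u_0-u_1)\,\Theta(u_0,u)\,G(\ud u_0)G^{\otimes k}(\ud u)=\E\int\Theta(u_1,u)\,g(u_1)\,G^{\otimes k}(\ud u).
\end{equation}
Fix $n\ge2$ and $\Phi\in C(\X^n)$. We compute in two ways the limit of
\[
I_\varepsilon:=\E\big[\rho_\varepsilon(X_1-X_2)\ind\{X_1\ne X_2\}\,\Phi(X_1,\dots,X_n)\big].
\]
Let $\mathcal T_n$ be the set of partitions in which $1$ and $2$ share a block. For $\tau\in\mathcal T_n$, let $\Pi^*(\tau)$ be the sum of $\Pi(\tau')$ over all $\tau'$ obtained by splitting that block into two parts, one containing $1$ and the other containing $2$. By \eqref{ssm} and \eqref{moll},
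\[
\lim_{\varepsilon\to0} I_\varepsilon=\sum_{\tau\in\mathcal T_n}\Pi^*(\tau)\,\E\int\Phi(\iota_\tau u)\,g(u_1)\,G^{\otimes|\tau|}(\ud u).
\]
On the other hand, by Lemma \ref{feller}, $\E[\Phi|X_1,X_2]=\Psi(X_1,X_2)$ for a continuous function $\Psi$. The same function serves on and off the diagonal. Hence
\begin{align*}
\lim_{\varepsilon\to0} I_\varepsilon&=\PP[X_1\ne X_2]\int\Psi(x,x)\,\E[g(x)^2]\,\ud x
=\theta\,\E\big[\ind\{X_1=X_2\}\,\bar a(X_1)\,\Phi\big]\\
&=\theta\sum_{\tau\in\mathcal T_n}\Pi(\tau)\,\E\int\Phi(\iota_\tau u)\,\bar a(u_1)\,G^{\otimes|\tau|}(\ud u).
\end{align*}
Since $\Phi$ is arbitrary, this is an equality between two finite measures on $\X^n$. Restricting it to $S_\tau$ gives
\begin{equation}\label{key}
\Pi^*(\tau)\,\E\big[g(u_1)G^{\otimes|\tau|}(\ud u)\big]=\theta\,\Pi(\tau)\,\E\big[\bar a(u_1)G^{\otimes|\tau|}(\ud u)\big],\qquad\tau\in\mathcal T_n .
\end{equation}

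Both expected measures have total mass $\E\int g^2>0$, so $\Pi^*=\theta\Pi$ on $\mathcal T_n$. This relation is a form of the split-and-merge invariance of the Poisson--Dirichlet law (Gnedin and Kerov, 2001; Pitman, 2002), and it is easily solved. After relabeling, it expresses the value of $\Pi$ at any partition with a non-singleton block through its values at partitions with one more block. Hence it determines $\Pi$ up to a factor. The Ewens weights $\theta^{|\tau|}\prod_j(n_j-1)!$ solve it, because
\[
\sum_{i=0}^{m-2}\binom{m-2}i\,i!\,(m-2-i)!=(m-1)! .
\]
So $\Pi$ is the Ewens distribution with parameter $\theta$. Then \eqref{ssm} is the law of a sample from $\E[\D_{\theta G}]$ (Antoniak, 1974), and $\pi=\E[\D_{\theta G}]$.

All values of $\Pi$ are now known to be positive. Thus \eqref{key} gives $\E[(g(u_1)-\bar a(u_1))G^{\otimes k}(\ud u)]=0$ for every $k$. For $\psi\in C(\X)$, the variable $\int\psi\,(g^2-\bar ag)\,\ud x$ is an integrable function of $G$, and it is orthogonal to every product $\prod_i\int\psi_i\,\ud G$ with $\psi_i\in C(\X)$. By the Stone--Weierstrass theorem, it vanishes a.s. A countable dense family of functions $\psi$ shows that, almost surely, $g^2=\bar ag$ a.e. This proves \eqref{mix}, with $\tilde A:=\{g>0\}$ and $a:=\theta\bar a$.

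\medskip\noindent\emph{Step 4: the case $h_2\in C^1$.}
At interior points, $\E[(\rho_\varepsilon*g)(x)(\rho_{\varepsilon'}*g)(y)]\to g_2(x,y)$ as $\varepsilon,\varepsilon'\to0$. So $(\rho_\varepsilon*g)(x)$ converges in $L^2(\PP)$ to a variable $\bar g(x)$, with $\E[\bar g(x)\bar g(y)]=g_2(x,y)$. For a.e.\ $x$ we have $\bar g(x)=g(x)$ a.s., and $x\mapsto\bar g(x)$ is continuous in $L^2(\PP)$.

It follows that $\bar a$ has a positive continuous version in the interior, and that $\bar g(x)\in\{0,\bar a(x)\}$ a.s.\ for every interior $x$. Let $E_x:=\{\bar g(x)>0\}$. Uniformly on compact subsets of the interior,
\[
\min\{\bar a(x),\bar a(y)\}^2\,\PP[E_x\triangle E_y]\le g_2(x,x)-g_2(x,y)+g_2(y,y)-g_2(y,x)=o(|x-y|),
\]
because the first-order terms cancel. Subdividing a segment and using the triangle inequality gives $\PP[E_x\triangle E_y]=0$ for all interior $x,y$. Thus $g=\bar a\ind_E$ for a single event $E$. Since $\int g=1$, we have $\PP[E]=1$, and $G$ is deterministic. \qed

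\subsection{Some refinements of Theorem \ref{rigid}}

If the posterior is only continuous, the predictive mass of an observed value may depend on its location. The structure of the ties is nevertheless that of a P\'olya urn. The proof is in Appendix B.2.

\begin{theorem}\label{urn}
For a strongly regular prior, in any dimension, the following are equivalent:
\begin{enumerate}
\item[i)] the posterior $\pi_2$ is continuous;
\item[ii)] every posterior $\pi_n$ is continuous;
\item[iii)] there is a continuous function $c:\X\to[0,\infty)$ such that, for every $n$ and $\tau$, the distinct values on $S_\tau$ have density
\begin{equation}\label{ties}
h_n(\iota_\tau u)\prod_{j=1}^{|\tau|}(n_j-1)!\,c(u_j)^{n_j-1}.
\end{equation}
\end{enumerate}
In this case the model is dominated if and only if $c\equiv0$, and
\begin{equation}\label{polya}
\alpha_n(\ud z|x)=\frac{h_{n+1}(x,z)}{h_n(x)}\Big[\ud z+\sum_{i=1}^nc(x_i)\delta_{x_i}(\ud z)\Big].
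\end{equation}
\end{theorem}

When $c>0$, this says that every $\mu_n$ has a positive continuous density with respect to the law of a sample from the Dirichlet process with base measure $\ud x/c(x)$. The next proposition, proved in Appendix B.3, gives the regularity of these urns.

\begin{proposition}\label{holder}
Suppose that the conditions of Theorem \ref{urn} hold and that every $h_n$ is Lipschitz. Then $\omega_n(t)=O(t)$ if $\gamma>1$, and $\omega_n(t)=O(t^\gamma)$ if $\gamma<1$.
\end{proposition}

Finally, we show that rigidity fails for $\gamma>1$ even under \eqref{L} with bounded constants. Fix $\beta(\ud x)=a(x)\ud x$ of total mass $\theta$, with $a$ positive and Lipschitz. Call $F:\PX\to\mathbb R$ \emph{smooth} if there is a function $F'$ on $\PX\times\X$, Lipschitz with respect to $\W_1$ and the Euclidean distance, such that
\[
F(\q)-F(\p)=\int_0^1\!\!\int F'(\p+t(\q-\p),z)\,(\q-\p)(\ud z)\,\ud t .
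\]
Any $C^2$ function of finitely many integrals of Lipschitz functions is smooth.

\begin{theorem}\label{flex}
Let $F$ be smooth, positive and non-constant, and let $\pi(\ud\p)\propto F(\p)\D_\beta(\ud\p)$. Then $\pi$ is strongly regular and non-dominated, and it satisfies \eqref{L} if and only if $\gamma>1$. In that case one can take
\[
L_n=1+Cn^{-1/p}.
\]
For all $p$ and $d$, the conclusions of Corollary \ref{rates} hold, with the right-hand side of \eqref{pcr} multiplied by $\max F/\min F$. These priors are weakly dense in the set of all priors on $\PX$.
\end{theorem}

The proof is in Appendix B.4. As in the dominated theory of Dolera and Mainini (2023), it rests on an inequality of Poincar\'e type on the parameter space. Here that space is $(\PX,\W_p)$, and the inequality is Lemma \ref{energy}.

The threshold is also sharp for the statistical conclusion. Let $F\ge0$ be $\W_1$-Lipschitz, not identically zero, and zero on a neighborhood of $\p_0$. The prior proportional to $F\D_\beta$ has continuous posteriors and positive Lipschitz densities $h_n$, by \eqref{tilt} below. Proposition \ref{holder} applies to it, yet it is inconsistent at $\p_0$. So Corollary \ref{rates} fails for Lipschitz predictive distributions when $\gamma>1$. It also fails when $o(t^\gamma)$ is replaced by $O(t^\gamma)$ in \eqref{mod}.

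\section{Examples}

We apply Theorem \ref{urn} to the three classical families of discrete priors, and then show that the random set in Theorem \ref{rigid} can occur.

\subsection{Species sampling priors}

Let $\tilde\p=\sum_j\tilde s_j\delta_{\zeta_j}$, where the $\zeta_j$ are i.i.d.\ with a positive continuous density $f$ and are independent of the weights. Suppose that the number of positive weights is not a bounded random variable. The density on $S_\tau$ is $\Pi(\tau)\prod_jf(u_j)$, so the prior is strongly regular. Formula \eqref{ties} with $n=2$ forces $cf$ to be a positive constant $1/\theta$. For general $n$ it then gives $\Pi(\tau)\propto\theta^{|\tau|}\prod_j(n_j-1)!$. Hence \emph{the posterior is continuous if and only if $\tilde\p$ is a Dirichlet process}.

In particular, \eqref{L} fails at $n=2$, for every $p$ and $d$, for Pitman--Yor processes with positive discount. It also fails for Dirichlet processes with a non-degenerate prior on the total mass.

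\subsection{Normalized completely random measures}

Normalize a completely random measure with L\'evy intensity $\rho(\ud s|x)\ud x$ and no drift. Put
\[
\kappa_m(v,x):=\int s^me^{-vs}\rho(\ud s|x),\qquad\psi(v):=\iint(1-e^{-vs})\rho(\ud s|x)\ud x,
\]
where $\psi$ is finite and unbounded. By James et al.\ (2009), the density on $S_\tau$ is
\[
\frac1{(n-1)!}\int_0^\infty v^{n-1}e^{-\psi(v)}\prod_j\kappa_{n_j}(v,u_j)\,\ud v .
\]
Assume that these integrals are positive continuous functions of $u\in\X^{|\tau|}$. Then \emph{the posterior is continuous if and only if the completely random measure is an extended Gamma process}, that is, $\rho(\ud s|x)=c(x)^{-1}s^{-1}e^{-\lambda(x)s}\ud s$ for a.e.\ $x$.

For such an intensity, $\kappa_m=(m-1)!\,c^{m-1}\kappa_1^m$. This gives \eqref{ties}, and the case $n=2$ shows that $c$ has a continuous version.

Conversely, assume \eqref{ties}. The density for block sizes $(2,n_1,\dots,n_k)$ at $(x,z)$ is then $c(x)$ times the density for $(1,1,n_1,\dots,n_k)$ at $(x,x,z)$. Multiply by $(n-1)!/\prod_jn_j!$, integrate over $z\in\X^k$, and sum over $n_1,\dots,n_k\ge1$. This gives
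\[
\int_0^\infty\psi(v)^k\,v\kappa_2(v,x)e^{-\psi(v)}\ud v=c(x)\int_0^\infty\psi(v)^k\,v\kappa_1(v,x)^2e^{-\psi(v)}\ud v,\qquad k\ge0 .
\]
Since $v\kappa_2(v,x)\le\kappa_1(v/2,x)$, we have
\[
\iint v\kappa_2(v,x)e^{-\psi(v)/2}\,\ud v\,\ud x\le\int_0^\infty\psi'(v/2)e^{-\psi(v/2)/2}\,\ud v=4 .
\]
So, for a.e.\ $x$, the moment problem in the variable $\psi$ is determinate. As $\psi$ is strictly increasing, $\kappa_2=c\kappa_1^2$. Since $\kappa_2=-\partial_v\kappa_1$, we obtain $1/\kappa_1(v,x)=c(x)(v+\lambda(x))$, and Laplace inversion concludes.

Consider now the intensity $s^{-1}e^{-\lambda(x)s}\ud s\,\beta(\ud x)$, with $\beta$ as in Theorem \ref{flex} and $\lambda$ positive, Lipschitz and non-constant. This is a case of the second example of Camerlenghi et al.\ (2022). The prior has density proportional to $(\int\lambda\,\ud\p)^{-\theta}$ with respect to $\D_\beta$ (Tsilevich et al., 2001). By Theorem \ref{flex}, it attains the rates of Corollary \ref{rates} for all $p$, and it satisfies \eqref{L} exactly when $\gamma>1$.

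\subsection{Neutral to the right priors}

In this example the sample space is $(0,\infty)$. Let the cumulative hazard be a completely random measure without drift, with intensity $\rho(\ud s|t)\ud t$ on $(0,1]\times(0,\infty)$, defining a proper distribution. Assume that $\kappa_{i,N}(t):=\int s^i(1-s)^N\rho(\ud s|t)$ is positive and continuous for all $i\ge1$ and $N\ge0$. For a sample $x$, let $Y(t):=\#\{i:x_i>t\}$. The density on $S_\tau$ is (see James, 2006)
\[
\prod_j\kappa_{n_j,Y(u_j)}(u_j)\ \exp\Big\{-\iint\big(1-(1-s)^{Y(t)}\big)\rho(\ud s|t)\ud t\Big\}.
\]
So $h_n$ is a positive continuous function of the order statistics. The function $c$ of Appendix B.2 equals $\kappa_{2,0}/(\kappa_{1,0}\kappa_{1,1})$ and is continuous. By the last paragraph of that appendix, the predictive distributions are continuous if and only if \eqref{ties} holds.

Apply \eqref{ties} to a pair tied at $t$ and followed by $N$ larger distinct values. It gives $\kappa_{2,N}=c\,\kappa_{1,N}\kappa_{1,N+1}$. Since $\kappa_{2,N}=\kappa_{1,N}-\kappa_{1,N+1}$, we obtain $1/\kappa_{1,N}=c\,(N+\lambda)$ for some $\lambda(t)>0$. Moments determine a finite measure on $[0,1]$, so
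\[
\rho(\ud s|t)=c(t)^{-1}s^{-1}(1-s)^{\lambda(t)-1}\ud s .
\]
Conversely, this intensity satisfies $\kappa_{i,N}=(i-1)!\,c^{i-1}\prod_{l=0}^{i-1}\kappa_{1,N+l}$, which is \eqref{ties}. Hence \emph{the predictive distributions are continuous if and only if the cumulative hazard is a Beta process} (Hjort, 1990). Equivalently, the prior is a Beta-Stacy process (Walker and Muliere, 1997).

\subsection{A Dirichlet process on a random set}

Let $\X=[0,1]^d$. Let $N\ge1$ be geometric, and let $U$ be uniform on $[0,1]$ and independent of $N$. Writing $z^{(1)}$ for the first coordinate of $z$, put $\tilde A:=\{z:\cos 2\pi(Nz^{(1)}+U)>0\}$. This set has volume $1/2$. The prior \eqref{mix} with $a\equiv2\theta$ has
\[
\alpha_n(\ud z|x)=\frac1{n+\theta}\Big[2\theta\,\PP[z\in\tilde A\,|\,x_1,\dots,x_n\in\tilde A]\,\ud z+\sum_i\delta_{x_i}(\ud z)\Big].
\]
The function $\PP[x_1,\dots,x_n\in\tilde A]$ is proportional to $h_n$. It is Lipschitz because $\E N<\infty$, and it is positive by Dirichlet's simultaneous approximation theorem. The atoms have constant weights, so Lemma \ref{transport} and the Poincar\'e inequality on $\X$ give $\omega_n(t)=O(t)$ for every $p$. Thus, under \eqref{mod}, the $C^1$ condition in Theorem \ref{rigid} cannot be weakened to a Lipschitz condition.

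\section{Discussion}

For regular non-dominated priors and $p\ge d/(d-1)$, the Lipschitz hypothesis determines the form of the prior, and with it the asymptotics of the posterior. For smaller $p$ it admits a dense class of priors. Under strong regularity, however, every non-dominated prior with a continuous posterior has the tie structure of a P\'olya urn. The Pitman--Yor process therefore cannot be reached by changing the exponent, the constants or the modulus of continuity in \eqref{L}. Among the neutral to the right priors of Section 4.3, only the Beta-Stacy process can be reached, even before censoring is introduced.

Some regularity is needed in Theorem \ref{rigid}. The product of two independent Dirichlet processes on $[0,1]$ satisfies \eqref{L} on the square with $p=2$ and $L_n=1$. It is not of the form \eqref{mix}, since two distinct observations may share a coordinate. We have no classification of priors whose atoms align in this way, or cluster so strongly that $h_2$ is unbounded. For $\gamma>1$, we also do not know exactly which of the urns \eqref{polya} have $\sup_nL_n<\infty$; Theorem \ref{flex} gives a sufficient condition.

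\appendix
\section{Auxiliary lemmas of Section 2}

\begin{lemma}\label{feller}
For a regular prior, all $\alpha_n$ are continuous if and only if all $\pi_n$ are continuous. Continuous versions are unique.
\end{lemma}

\begin{proof}
Uniqueness holds because $\mu_n$ has full support. A continuous posterior has a continuous mean. Conversely, composing continuous predictive kernels gives a weakly continuous version of the law of $(X_{n+1},X_{n+2},\dots)$ given $x\in\X^n$. This law is exchangeable for $\mu_n$-a.e.\ $x$, hence for all $x$. The map from de Finetti measures to exchangeable laws is a continuous bijection of compact metric spaces. Its inverse is therefore continuous, and it provides the required version of $\pi_n$.
\end{proof}

\begin{lemma}\label{L2}
If $G$ is a random probability measure on $\X$ and $\E[G\otimes G]$ has a bounded density, then $G$ has a jointly measurable density $g$ with $\E\int g^2<\infty$. A regular prior is dominated if and only if $\PP[X_1=X_2]=0$.
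\end{lemma}

\begin{proof}
The quantity $\E\|\rho_\varepsilon*G\|_2^2$ is bounded in $\varepsilon$. By Fatou's lemma and weak compactness in $L^2$, a.s.\ $G$ has a density $g$ with $\|g\|_2\le\liminf_l\|\rho_{1/l}*G\|_2$, and so $\E\int g^2<\infty$. We may take $g=\liminf_l\rho_{1/l}*G$, which is a measurable function of $(G,x)$.

If a regular prior has no ties, this applies to $G=\tilde\p$. Conversely, suppose that a $\sigma$-finite measure dominates $\tilde\p$ a.s. Then the atoms of $\tilde\p$ lie in a fixed countable set. That set is $\mu_1$-null, so there are no ties.
\end{proof}

\section{Proofs of Section 3}

\subsection{Proof of Corollary \ref{rates}}

Condition on $\tilde A$ and then average. For $\mu_n$-a.e.\ $x$, this shows that the posterior is the law of \eqref{DP}, where $V$ and $W$ are as before and the independent variable $\tilde\q$ has some law depending on $x$. By continuity of $\pi_n$ and compactness of the set of laws on $\PX$, the same representation holds for every $x$.

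Let $\mathfrak b:=\sum_iW_i\delta_{\xi_i}$. We use the summation by parts familiar from multiplier inequalities (van der Vaart and Wellner, 1996, Section 2.9). Order the weights as $W_{(1)}\ge\dots\ge W_{(n)}\ge W_{(n+1)}:=0$, and let $\e_{[k]}$ be the empirical measure of the $k$ observations with the largest weights. Then
\[
\mathfrak b=\sum_{k=1}^nk\,(W_{(k)}-W_{(k+1)})\,\e_{[k]} .
\]
The coefficients sum to one. Each has mean $1/n$, because $\E W_{(k)}=n^{-1}\sum_{j=k}^n1/j$. Given $W$, the measure $\e_{[k]}$ is distributed as $\e_k^{(\xi)}$. Convexity of $\W_p^p$ and $\E V=\theta/(n+\theta)$ now give \eqref{pcr}.

By Fournier and Guillin (2015, Theorem 1), $\E\,\W_p^p(\e_k^{(\xi)};\p_0)$ is bounded, uniformly in $\p_0$, by a constant times $k^{-1/2}$, $k^{-1/2}\log(1+k)$ or $k^{-p/d}$, according as $d<2p$, $d=2p$ or $d>2p$. Averaging over $k\le n$ preserves these orders.

Finally, the posterior draw \eqref{DP} differs from $\mathfrak b$ by at most $V$ on every set, and $\sqrt n\,\E V\to0$. The Bayesian bootstrap process $\sqrt n(\mathfrak b-\e_n^{(\xi)})$ converges, conditionally on the data, to the $\p_0$-Brownian bridge over the Donsker class of lower orthants (Pr{\ae}stgaard and Wellner, 1993). The last assertion follows. \qed

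\subsection{Proof of Theorem \ref{urn}}

For continuous $c\ge0$, define
\[
U_n(\ud x):=\prod_{i=1}^n\Big[\ud x_i+\sum_{j<i}c(x_j)\delta_{x_j}(\ud x_i)\Big].
\]
Expanding the product shows that $U_n$ has density $\prod_j(n_j-1)!\,c(u_j)^{n_j-1}$ on $S_\tau$. So $U_n$ is symmetric, and iii) says that $\mu_n=h_nU_n$. This gives \eqref{polya}. That kernel is continuous and has mass one $\mu_n$-a.e., hence everywhere. By Lemma \ref{feller}, iii) implies ii), and ii) trivially implies i). The assertion on domination follows from Lemma \ref{L2}.

Assume i). On the event $\{X_1=X_2\}$, the variable $X_1$ has density $c(x)h_2(x,x)$, where
\begin{equation}\label{c}
c(x):=\frac{h_1(x)-\int h_2(x,y)\,\ud y}{h_2(x,x)}
\end{equation}
is continuous and nonnegative. Fix $n\ge2$, and let $\mathcal G_{n,t}$ be the open set of points of $\X^n$ with at least $n-t$ distinct coordinates. We prove by induction on $t$ that $\mu_n=h_nU_n$ on $\mathcal G_{n,t}$. For $t=0$ this is the definition of $h_n$, and $t=n-1$ is the desired conclusion.

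Assume the claim for some $t\le n-2$. Let $\Phi$ be a continuous function of $x':=(x_1,x_3,\dots,x_n)$ with compact support in $\mathcal G_{n-1,t}$. Put
\begin{align*}
\Psi(x_1,x_2)&:=\iint\Phi(x')\,\p^{\otimes(n-2)}(\ud x_3\cdots\ud x_n)\,\pi_2(\ud\p|x_1,x_2),\\
\Lambda(x_1,x_2)&:=\int\Phi(x')\,h_n(x)\prod_{i=3}^n\Big[\ud x_i+\sum_{j<i}c(x_j)\delta_{x_j}(\ud x_i)\Big].
\end{align*}
Both functions are continuous on $\X^2$.

By compactness, there is $\eta>0$ such that every $x'$ in the support of $\Phi$ has $n-1-t$ coordinates at mutual distances at least $\eta$. If $0<|x_1-x_2|<\eta$, at least one of $x_1,x_2$ differs from all of these coordinates, so $x\in\mathcal G_{n,t}$. The induction hypothesis therefore gives $h_2\Psi=\Lambda$ a.e.\ on $\{0<|x_1-x_2|<\eta\}$. By continuity, the equality also holds on the diagonal. Integrating it there against $c(x_1)\ud x_1$ yields
\[
\int_{\{x_1=x_2\}}\Phi\,\ud\mu_n=\int_{\{x_1=x_2\}}\Phi\,h_n\,\ud U_n .
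\]
So the two measures agree on $\mathcal G_{n,t+1}\cap\{x_1=x_2\}$. By symmetry they agree on $\mathcal G_{n,t+1}\cap\{x_i=x_j\}$ for all $i\ne j$. Since they agree on $\X^n_{\ne}$, the induction is complete. \qed

\medskip
The induction used compactness of $\X$ only to obtain continuity of \eqref{c}. It therefore works on $(0,\infty)$ whenever \eqref{c} is continuous there. If the predictive distributions are continuous, their composition supplies the continuous function $\Psi$. Conversely, \eqref{polya} is vaguely continuous. Its total mass is also continuous in Section 4.3, where the explicit densities show that it equals one at every $x$. Hence it is weakly continuous there.

\subsection{Proof of Proposition \ref{holder}}

The next lemma is a standard duality estimate, in the spirit of Kuwada (2010) and Peyre (2018). For a Lipschitz function on a metric space $(\mathbb S,\mathsf d)$, its slope is $|\nabla\varphi|(s):=\limsup_{s'\to s}|\varphi(s')-\varphi(s)|/\mathsf d(s,s')$.

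\begin{lemma}\label{transport}
Let $\mathbb S$ be a compact metric space, $\mathfrak m$ a finite measure on it, and $p>1$. Let $\nu_0,\nu_1\ge\kappa\mathfrak m$ be probability measures, with $\kappa>0$. Suppose that
\[
\Big|\int\varphi\,\ud(\nu_1-\nu_0)\Big|\le K\,\big\||\nabla\varphi|\big\|_{L^q(\mathfrak m)}
\]
for all Lipschitz $\varphi$. Then the $p$-Wasserstein distance between $\nu_0$ and $\nu_1$ is at most $K\kappa^{-1/q}$.
\end{lemma}

\begin{proof}
Let $Q_t\varphi(s):=\min_{s'}\{\varphi(s')+\mathsf d(s,s')^p/(pt^{p-1})\}$ and $Q_0\varphi:=\varphi$. This function is Lipschitz in $s$, and Lipschitz in $t$ uniformly in $s$. For every $s$ it satisfies $\partial_tQ_t\varphi+|\nabla Q_t\varphi|^q/q\le0$ for a.e.\ $t$ (Ambrosio et al., 2013, Section 3). Differentiating $t\mapsto\int Q_t\varphi\,\ud((1-t)\nu_0+t\nu_1)$ and integrating over $[0,1]$ gives
\[
\int Q_1\varphi\,\ud\nu_1-\int\varphi\,\ud\nu_0\le\sup_{v\ge0}\Big(Kv-\frac{\kappa v^q}q\Big)=\frac{K^p\kappa^{1-p}}p .
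\]
By Kantorovich duality, the supremum of the left-hand side over $\varphi$ is $1/p$ times the $p$-th power of the distance.
\end{proof}

For $p=1$, the Kantorovich--Rubinstein formula replaces this lemma.

We turn to the proposition. By \eqref{c}, $c$ is Lipschitz. So $\alpha_n(\ud z|x)=f_x(z)\ud z+\sum_iw_i(x)\delta_{x_i}(\ud z)$, where $f$ and the $w_i$ are Lipschitz and $f$ is bounded away from zero. Let $t:=|x-y|\le1$. Moving each atom from $x_i$ to $y_i$ costs at most $t$ in total. It remains to compare
\[
\nu_0:=f_x\ud z+\sum_iw_i(x)\delta_{y_i}\qquad\text{and}\qquad\nu_1:=\alpha_n(\cdot|y).
\]

If $\gamma>1$, then $q>d$. Morrey's inequality gives $|\int\varphi\,\ud(\nu_1-\nu_0)|\le Ct\operatorname{osc}\varphi\le C't\|\nabla\varphi\|_{L^q(\X)}$, and Lemma \ref{transport} concludes.

If $\gamma<1$, then $1<q<d$. Put $r:=t^{1/d}$ and $1/q^*:=1/q-1/d$. In whichever measure has the larger atom at $y_i$, spread the excess $|w_i(x)-w_i(y)|$ uniformly over $\X\cap B(y_i,r)$. This costs $O(t^{1/p}r)=O(t^\gamma)$. The two modified measures differ by a function of integral zero. Its norm in the dual of $L^{q^*}$ is $O(t\,r^{-d/q^*})=O(t^\gamma)$, since $|\X\cap B(y_i,r)|$ is of order $r^d$. The Sobolev--Poincar\'e inequality and Lemma \ref{transport} bound their distance by $O(t^\gamma)$. \qed

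\subsection{Proof of Theorem \ref{flex}}

Fix $y\in\X^n$ and put $b:=\theta+n$. Let $\tilde\q\sim\D_{\beta_y}$, let $Z_1,Z_2,\dots$ be a sample from $\tilde\q$, and let $\mathcal F_m:=\sigma(Z_1,\dots,Z_m)$. For a bounded measurable function $\varphi$ on $\PX$, put
\[
\Delta_m\varphi:=\E[\varphi(\tilde\q)|\mathcal F_{m+1}]-\E[\varphi(\tilde\q)|\mathcal F_m],\qquad m\ge0 .
\]
Let $S_m\sim\mathrm{Beta}(1,b+m)$ be independent of everything else. By \eqref{DP},
\begin{equation}\label{um}
\E[\varphi(\tilde\q)|\mathcal F_{m+1}]=u_m(Z_{m+1}),\qquad u_m(z):=\E\big[\varphi((1-S_m)\tilde\q+S_m\delta_z)\,\big|\,\mathcal F_m\big].
\end{equation}

\begin{lemma}\label{energy}
Let $d<q<\infty$. There is a constant $C$, independent of $n$ and $y$, such that every Lipschitz function $\varphi$ on $(\PX,\W_p)$ satisfies
\[
\sum_{m\ge0}(b+m)^{q-2}\,\E|\Delta_m\varphi|^q\le C\,\E\big[|\nabla\varphi|^q(\tilde\q)\big].
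\]
\end{lemma}

\begin{proof}
Let $R(s,z,\q)$ be the norm of the gradient of the Lipschitz map $z\mapsto\varphi((1-s)\q+s\delta_z)$, set to zero where the gradient does not exist. Put $H(s):=\E\int R(s,z,\tilde\q)^q\beta(\ud z)$.

By \eqref{um}, $\E[\varphi(\tilde\q)|\mathcal F_m]$ is an average of $u_m$. Morrey's inequality and $\min a>0$ then give
\[
|\Delta_m\varphi|^q\le(\operatorname{osc}u_m)^q\le C\int|\nabla u_m|^q\,\ud\beta .
\]
By H\"older's inequality and $\E S_m\le1/(b+m)$, for a.e.\ $z$,
\[
|\nabla u_m(z)|^q\le\E[R(S_m,z,\tilde\q)|\mathcal F_m]^q\le(b+m)^{1-q}\,\E\big[S_m^{1-q}R(S_m,z,\tilde\q)^q\,\big|\,\mathcal F_m\big].
\]
The density of $S_m$ is $(b+m)(1-s)^{b+m-1}$. Taking expectations and summing a geometric series, we obtain
\begin{equation}\label{sum}
\sum_{m\ge0}(b+m)^{q-2}\,\E|\Delta_m\varphi|^q\le C\int_0^1s^{-q}H(s)(1-s)^{b-1}\ud s .
\end{equation}

It remains to bound this integral. For an atom $z$ of $\q$, let $\partial_z\varphi(\q)$ be the gradient at $z'=z$ of the map $z'\mapsto\varphi(\q+\q\{z\}(\delta_{z'}-\delta_z))$, again set to zero if it does not exist. Writing the joint law of $(\tilde\q,Z_1)$ in two ways gives the familiar identity
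\[
\E\int\Theta(\tilde\q,z)\,\tilde\q(\ud z)=\int\!\!\int_0^1\E\,\Theta((1-s)\tilde\q+s\delta_z,z)\,(1-s)^{b-1}\ud s\,\beta_y(\ud z),\qquad\Theta\ge0 .
\]
Take $\Theta(\q,z)=\q\{z\}^{-q}|\partial_z\varphi(\q)|^q$ when $z$ is an atom of $\q$ outside $\{y_1,\dots,y_n\}$, and $\Theta=0$ otherwise. A fixed point outside $\{y_1,\dots,y_n\}$ is a.s.\ not an atom of $\tilde\q$, so the right-hand side is the integral in \eqref{sum}. The left-hand side is
\[
\E\sum_js_j^{1-q}|\partial_{\zeta_j}\varphi(\tilde\q)|^q,
\]
where the $\zeta_j$ are the atoms of $\tilde\q$ outside $\{y_1,\dots,y_n\}$ and the $s_j$ are their masses.

Given all the masses, the $\zeta_j$ are i.i.d.\ with density $a/\theta$. By the theorems of Rademacher and Fubini, a.s.\ $\varphi(\tilde\q)$ is jointly differentiable in $(\zeta_1,\dots,\zeta_J)$ for every $J$. Moving these atoms with velocities $v_j$ moves $\tilde\q$ with $\W_p$-speed at most $(\sum_js_j|v_j|^p)^{1/p}$. Hence
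\[
\sum_{j\le J}\partial_{\zeta_j}\varphi(\tilde\q)\cdot v_j\le|\nabla\varphi|(\tilde\q)\Big(\sum_{j\le J}s_j|v_j|^p\Big)^{1/p}.
\]
Optimizing over the $v_j$ and letting $J\to\infty$ gives $\sum_js_j^{1-q}|\partial_{\zeta_j}\varphi(\tilde\q)|^q\le|\nabla\varphi|^q(\tilde\q)$ a.s.
\end{proof}

We now prove the theorem. Put $M(x):=\int F\,\ud\D_{\beta_x}$. The joint law of $\tilde\p$ and the sample is that of the Dirichlet model reweighted by $F$. Therefore
\begin{equation}\label{tilt}
\pi_n(\ud\p|x)=\frac{F(\p)}{M(x)}\,\D_{\beta_x}(\ud\p),\qquad h_n(x)\propto M(x)\prod_ia(x_i).
\end{equation}
The function $M$ is positive because $\D_{\beta_x}$ has full support. It is Lipschitz by \eqref{DP}, since $F$ is $\W_1$-Lipschitz. So $\pi$ is strongly regular, it has ties, and its posteriors are continuous.

The density in \eqref{tilt} is at most $\max F/\min F$, which gives the bound on $\epsilon_n$. The total variation distance between the posterior and $\D_{\beta_\xi}$ is at most $C\int|F(\p)-F(\p_0)|\,\D_{\beta_\xi}(\ud\p)$. This tends to zero in probability, so the Bernstein--von Mises theorem carries over from the Dirichlet process.

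Since $\D_\beta$ has full support, priors with a positive continuous density with respect to it are weakly dense. By the Stone--Weierstrass theorem, such densities are uniform limits of smooth non-constant ones.

\medskip\noindent\emph{Necessity of $\gamma>1$.}
If $\gamma\le1$ and \eqref{L} holds, Theorem \ref{rigid} makes $\pi$ a mixture of Dirichlet processes with diffuse base measures. A diffuse base measure is a.s.\ determined by the infinite sample (Korwar and Hollander, 1973). Since $\pi\ll\D_\beta$, the random base measure equals $\beta$ a.s. Thus $\pi=\D_\beta$ and $F$ is constant, a contradiction.

\medskip\noindent\emph{Sufficiency of $\gamma>1$.}
Below, $C$ does not depend on $n,x,y$. Put $\delta:=(n^{-1}\sum_i|x_i-y_i|^p)^{1/p}$. By symmetry, it suffices to bound the left-hand side of \eqref{L} by $(1+Cn^{-1/p})\delta$. By continuity, we may assume that the $y_i$ are distinct.

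Let $T:\X\to\X$ send each $y_i$ to $x_i$ and fix all other points. Put $\ell(z):=|Tz-z|$ and $\q(\ell):=\int\ell\,\ud\q$. Note that $\E[\ell(Z_1)^p]=n\delta^p/b\le\delta^p$. Define two probability densities with respect to $\D_{\beta_y}$ by
\[
f_0(\q):=F(T_\#\q)/M(x),\qquad f_1(\q):=F(\q)/M(y).
\]
Both are at least $\min F/\max F$. We have $f_1\D_{\beta_y}=\pi_n(\cdot|y)$, and the map $\q\mapsto T_\#\q$ carries $f_0\D_{\beta_y}$ to $\pi_n(\cdot|x)$.

Since $F'$ is bounded and $\E f_0(\tilde\q)=1$,
\[
\E[f_0(\tilde\q)\,\tilde\q\{y_i\}]=b^{-1}\,\E f_0((1-S_0)\tilde\q+S_0\delta_{y_i})\le b^{-1}(1+C/b).
\]
It follows that
\begin{equation}\label{first}
\WW_p^p\big(\pi_n(\cdot|x);f_0\D_{\beta_y}\big)\le\sum_i|x_i-y_i|^p\,\E[f_0(\tilde\q)\,\tilde\q\{y_i\}]\le(1+C/n)\,\delta^p .
\end{equation}

Next, let $f:=f_1-f_0$. We have $|M(x)-M(y)|\le C\,\E\,\tilde\q(\ell)\le C\delta$. So the derivative $F'(\q,z)/M(y)-F'(T_\#\q,Tz)/M(x)$ of $f$ is bounded in absolute value by $C(\delta+\q(\ell)+\ell(z))$. Integrating it along a segment gives
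\[
|f((1-s)\q+s\delta_z)-f(\q)|\le Cs\,\big(\delta+\q(\ell)+\ell(z)\big).
\]
By \eqref{um} and Jensen's inequality, $\|\Delta_mf\|_{L^p}\le C\delta/(b+m)$.

The sample determines $\tilde\q$, and $\E f(\tilde\q)=0$. Orthogonality of martingale differences therefore gives
\[
\E[\varphi(\tilde\q)f(\tilde\q)]=\sum_{m\ge0}\E[\Delta_m\varphi\,\Delta_mf].
\]
Let $p>1$, and write $(b+m)^{-1}=(b+m)^{-2/p}(b+m)^{1-2/q}$. H\"older's inequality and Lemma \ref{energy} yield
\[
|\E[\varphi f]|\le C\delta\sum_{m\ge0}\frac{\|\Delta_m\varphi\|_{L^q}}{b+m}\le C\delta\Big(\sum_{m\ge0}\frac1{(b+m)^2}\Big)^{1/p}\big\||\nabla\varphi|\big\|_{L^q}\le C\delta\,n^{-1/p}\big\||\nabla\varphi|\big\|_{L^q}.
\]
Lemma \ref{transport} on $(\PX,\W_p)$, with $\mathfrak m=\D_{\beta_y}$, now gives
\begin{equation}\label{second}
\WW_p\big(f_0\D_{\beta_y};\pi_n(\cdot|y)\big)\le Cn^{-1/p}\delta .
\end{equation}
If $p=1$ and $\varphi$ is $1$-Lipschitz, \eqref{um} gives $|\Delta_m\varphi|\le\mathrm{diam}(\X)/(b+m)$. Thus $|\E[\varphi f]|\le C\delta/n$, and \eqref{second} follows from the Kantorovich--Rubinstein formula. The triangle inequality, \eqref{first} and \eqref{second} complete the proof. \qed

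\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Ambrosio, L., Gigli, N. and Savar\'e, G. (2013). Density of Lipschitz functions and equivalence of weak gradients in metric measure spaces. \emph{Rev. Mat. Iberoam.} 29, 969--996.
\item Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. \emph{Ann. Statist.} 2, 1152--1174.
\item Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. \emph{Statist. Sci.} 32, 487--500.
\item Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.
\item De Blasi, P., Lijoi, A. and Pr\"unster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. \emph{Statist. Sinica} 23, 1299--1321.
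\item Dello Schiavo, L. (2022). The Dirichlet--Ferguson diffusion on the space of probability measures over a closed Riemannian manifold. \emph{Ann. Probab.} 50, 591--648.
\item Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Ann. Statist.} 14, 1--26.
\item Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. \emph{Ann. Probab.} 2, 183--201.
\item Dolera, E. and Mainini, E. (2023). Lipschitz continuity of probability kernels in the optimal transport framework. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 59, 1778--1812.
\item Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.} 1, 209--230.
\item Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162, 707--738.
\item Ghosal, S., Ghosh, J.K. and van der Vaart, A.W. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
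\item Gnedin, A. and Kerov, S. (2001). A characterization of GEM distributions. \emph{Combin. Probab. Comput.} 10, 213--217.
\item Hjort, N.L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. \emph{Ann. Statist.} 18, 1259--1294.
\item James, L.F. (2006). Poisson calculus for spatial neutral to the right processes. \emph{Ann. Statist.} 34, 416--440.
\item James, L.F. (2008). Large sample asymptotics for the two-parameter Poisson--Dirichlet process. \emph{IMS Collections} 3, 187--199.
\item James, L.F., Lijoi, A. and Pr\"unster, I. (2006). Conjugacy as a distinctive feature of the Dirichlet process. \emph{Scand. J. Statist.} 33, 105--120.
\item James, L.F., Lijoi, A. and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Statist.} 36, 76--97.
\item Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. \emph{Ann. Statist.} 29, 666--686.
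\item Korwar, R.M. and Hollander, M. (1973). Contributions to the theory of Dirichlet processes. \emph{Ann. Probab.} 1, 705--711.
\item Kuwada, K. (2010). Duality on gradient estimates and Wasserstein controls. \emph{J. Funct. Anal.} 258, 3758--3774.
\item Lee, J., Quintana, F.A., M\"uller, P. and Trippa, L. (2013). Defining predictive probability functions for species sampling models. \emph{Statist. Sci.} 28, 209--222.
\item Linero, A.R. (2026). A simple example of Bayesian nonparametric inconsistency. arXiv:2607.28958.
\item Lo, A.Y. (1983). Weak convergence for Dirichlet processes. \emph{Sankhy\=a A} 45, 105--111.
\item Lo, A.Y. (1991). A characterization of the Dirichlet process. \emph{Statist. Probab. Lett.} 12, 185--187.
\item Passeggeri, R., Shenoy, R.M. and Ye, P. (2026). Wasserstein random variables: statistical analysis for optimal transport. arXiv:2605.21365.
\item Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.} 24, 1489--1501.
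\item Pinzi, A. (2025). A study of the metric measure space of probability measures via a purely atomic superposition principle. arXiv:2511.21204.
\item Pitman, J. (2002). Poisson--Dirichlet and GEM invariant distributions for split-and-merge transformations of an interval partition. \emph{Combin. Probab. Comput.} 11, 501--514.
\item Pr{\ae}stgaard, J. and Wellner, J.A. (1993). Exchangeably weighted bootstraps of the general empirical process. \emph{Ann. Probab.} 21, 2053--2086.
\item Regazzini, E. (1978). Intorno ad alcune questioni relative alla definizione del premio secondo la teoria della credibilit\`a. \emph{Giorn. Ist. Ital. Attuari} 41, 77--89.
\item Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete} 4, 10--26.
\item Singh, S. and P\'oczos, B. (2018). Minimax distribution estimation in Wasserstein distance. arXiv:1802.08855.
\item Tsilevich, N., Vershik, A. and Yor, M. (2001). An infinite-dimensional analogue of the Lebesgue measure and distinguished properties of the gamma process. \emph{J. Funct. Anal.} 185, 274--296.
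\item van der Vaart, A.W. and Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Walker, S. and Muliere, P. (1997). Beta-Stacy processes and a generalization of the P\'olya-urn scheme. \emph{Ann. Statist.} 25, 1762--1780.
\end{list}
\end{document}
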